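# Rotation-Invariant Motion with Provable Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiable video generators such as CoVoGAN obtain separate controls by making their motion latents independent given the previous frame. We ask whether this principle can separate the axes of a rotation. Consider Markov pose dynamics that are invariant under a transitive action of a compact connected Lie group, with a positive continuous density that distinguishes poses. We classify all their lossless encodings with conditionally independent latents, including discontinuous and randomized ones. On SO(3), one latent must hold the entire pose. For the isotropic Fisher walk on SO(3) with small step size $\sigma$, we then find the sharp order of the unavoidable dependence. If three latents each predict, on average, at least 90% of the motion about some axis, their least conditional total correlation is $\Theta(\sigma^2)$. If they only have to share the motion, it is $\Theta(\sigma^4)$. The smaller order is attained by a Borel encoder in which every latent is a noisy copy of the whole pose.

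## 1 Introduction

Controllable video generation aims to give each aspect of a scene its own latent variable. Shen et al. (2025) base this goal on nonlinear ICA. Their model, CoVoGAN, first separates static content from motion. If the true motion factors are independent given the past and change sufficiently, a learned model with the same independence then recovers them one by one. Head pose and camera movement are among the controls they demonstrate.

Heads and cameras rotate, so a natural next step is a guarantee for yaw, pitch and roll. Known objections to this assume that the encoder is equivariant (Higgins et al., 2018) or continuous (Falorsi et al., 2018). Conditional independence demands neither property. Euler angles, for example, are smooth off a null set and independent under the uniform law. One might hope that a better chart, or a few surplus noise dimensions, would also give independence conditional on the past.

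We show that for rotation-invariant dynamics neither can, and we measure how closely independence can be approached.

**Main results.**

- We classify the conditionally independent encodings of invariant dynamics on compact homogeneous spaces, given a positive continuous density that distinguishes poses. No sufficient-change condition, differentiability or known latent dimension is needed. On SO(3) there is no nontrivial encoding.
- For the isotropic Fisher walk on SO(3), we prove two lower bounds on conditional dependence. They hold for every lossless encoder, with any number of latents.
- We construct encoders matching both bounds up to constants. For this walk, latents that duplicate the pose can be less dependent, by a factor of order $\sigma^2$, than any three latents that separate its axes.

Section 2 sets up the problem. Section 3 gives the classification and the lower bounds, and Section 4 gives the construction. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

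## 2 Problem setup

### 2.1 Generating process

Frames are $x_t=g(z_t,z^c)$, where the content $z^c$ is independent of the pose process $(z_t)$. Poses lie in a space $\mathcal M$, with more than one point, on which a compact connected Lie group $G$ acts transitively. Let $m$ be the invariant probability measure.

The pose is a stationary Markov chain. We write $a=z_{t-1}$ and $b=z_t$, and let $p(b|a)$ be the transition density with respect to $m$. We do not assume that the pose has conditionally independent coordinates.

Our quantitative results concern the **Fisher walk** on $\mathcal M=\mathrm{SO}(3)$:
$$
p(b|a)\propto\exp\big(\langle a,b\rangle/\sigma^2\big),\qquad \langle a,b\rangle=\tfrac12\operatorname{tr}(a^\top b). \tag{1}
$$
Each step rotates by an angle of order $\sigma$ about a uniformly random axis.

### 2.2 Encodings of the latent process

**Definition 2.1 (Motion Code).** A *code* is a tuple $Y=(Y_1,\dots,Y_n)$ of variables in standard Borel spaces, drawn from $b$ by a Markov kernel, such that $b=\gamma(Y)$ almost surely for a Borel decoder $\gamma$. It is *deterministic* if $Y$ is a function of $b$.

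**Definition 2.2 (Residual Dependence).** Let $P_a$ be the law of $Y$ given $a$, with marginals $P_{a,i}$. The residual dependence is the conditional total correlation
$$
\mathcal E=\int \mathrm{KL}\Big(P_a\,\Big\|\,\bigotimes_iP_{a,i}\Big)\,dm(a).
$$

**Illustration.** Suppose a learned generator is block-wise identified in the sense of Shen et al. For each fixed content, its motion latents then form a deterministic code. Their conditional independence assumption C3 makes $\mathcal E=0$ for almost every content. Randomized codes also allow surplus dimensions filled with fresh noise.

### 2.3 From codes to controls

For the walk (1), let $a^\top b$ have angle $\theta$ and unit axis $\omega$. The normalized increment $\xi=\xi(a,b)=\sigma^{-1}\sin\theta\;\omega$ is nearly standard Gaussian. Define
$$
F_i(a)=\operatorname{Cov}\big(\mathbb E[\xi\mid a,Y_i]\;\big|\;a\big),\qquad t_i=\operatorname{tr}F_i,\qquad F_i^\circ=F_i-\tfrac13t_iI .
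$$
We have $0\preceq F_i\preceq I$ by (4) below. For a unit vector $e$, the number $e^\top F_ie$ is the variance of the motion about $e$ that latent $i$ explains. For a latent that tracks a single axis, $F_i$ is close to a rank-one projection. For a noisy copy of the pose, it is close to a multiple of $I$.

Write $\|F\|^2=\int\operatorname{tr}(F^2)\,dm$, and let $\operatorname{sd}$ denote standard deviation under $m$. We use three summaries.

- The **sharing** $\mathsf S_i=\int t_i(3-t_i)\,dm$ vanishes when, at each pose, latent $i$ explains all of the motion or none of it.
- The **selectivity** $\mathsf A_i=\big(\|F_i^\circ\|-\tfrac4{\sqrt{15}}\operatorname{sd}(t_i)\big)_+$ measures preference for some axes, discounted when the latent's total share varies with the pose.
- For $n=3$, the **alignment** is $\rho=\frac13\sum_i\int\lambda_{\max}(F_i)\,dm$. The best axis may depend on the pose.

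## 3 Theoretical analysis

### 3.1 Exact conditional independence

**Theorem 3.1 (Unique Factorization).** Suppose that

- H1 (Positive Density) $p$ is positive and continuous;
- H2 (Invariance) $p(hb|ha)=p(b|a)$ for all $h\in G$;
- H3 (Separation) $p(b|\cdot)\ne p(b'|\cdot)$ whenever $b\ne b'$.

Then there is a $G$-equivariant homeomorphism $b\mapsto(b_1,\dots,b_k)$ of $\mathcal M$ onto a product $\mathcal M_1\times\dots\times\mathcal M_k$ of homogeneous $G$-spaces of positive dimension, with two properties.

1. The $b_j$ are independent given $a$.
2. For every code with $\mathcal E=0$, there is a partition of $\{1,\dots,k\}$ into possibly empty sets $J_1,\dots,J_n$ such that $Y_i$ determines $b_{J_i}$, and the law of $Y_i$ given $b$ depends only on $b_{J_i}$.

For a deterministic code with $\mathcal E=0$, the variables $Y_i$ and $b_{J_i}$ are therefore almost surely functions of each other.

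**Corollary 3.2.** Under H1–H3, a code with $\mathcal E=0$ has at most $\dim\mathcal M$ latents that are not independent of the pose. Equality is possible only if $\mathcal M$ is a torus. If $G=\mathrm{SO}(3)$, one latent determines the pose and the others are independent of it.

**Illustration of assumptions.** H2 holds for every random walk $z_t=z_{t-1}\epsilon_t$ on $G$, however anisotropic its steps are. With invertible frames, H3 follows from the injectivity assumption B2 of Shen et al. (Appendix A.4).

**Proof sketch.** Independence makes the log-likelihood function $\log p(b|\cdot)$ a sum of independent random vectors. Invariance puts this sum on a sphere. A parallelogram inscribed in a sphere is a rectangle, so the summands vary in orthogonal subspaces. The same fact shows that any two such decompositions have a common refinement.

The obstruction persists without symmetry, and alongside other factors, if the likelihood ratios are rich enough.

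**Proposition 3.3.** Let $(z_t)$ be a Markov chain on a standard Borel space with positive transition densities, and let $R(z_t)\in\mathrm{SO}(3)$ have full support. Suppose each entry of $R(z)$ is a constant plus a finite linear combination of functions $\log p(z|a)-\log p(z|a')$. If the latents of a code of $z_t$ are independent given every value of $z_{t-1}$, then one latent determines $R(z_t)$.

### 3.2 Approximate conditional independence

**Theorem 3.4 (Lower Bounds).** There are absolute constants $c,C,\sigma_0>0$ such that, for the walk (1) with $\sigma\le\sigma_0$, every code and every index $i$ satisfy
$$
\mathcal E\ge c\,\sigma^4\,\mathsf S_i-C\sigma^6, \tag{2}
$$
$$
\mathcal E\ge c\,\sigma^2\,\mathsf A_i^2-C\sigma^4. \tag{3}
$$

**Proof sketch.** Draw two codes from the same previous pose and exchange one latent between them. If $\mathcal E$ is small, their joint law barely changes. This forces the pose matrix to be nearly a sum of a function of that latent and a function of the rest. The normal part of the displacement is quadratic in $\xi$ and has size $\sigma^2$. It cannot be additive when the motion is shared, which gives (2). Near-additivity of the tangential part makes the curl of $F_i$ small. Positive curvature then bounds the selectivity, which gives (3).

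## 4 Approach

### 4.1 Encoder structure

Fix symmetric $3\times3$ matrices $M_1,\dots,M_n\succeq\lambda I$ with $\lambda>0$ and $\sum_iM_i=I$. They prescribe what each latent should explain. Write $[x]$ for the matrix of $v\mapsto x\times v$.

**Noise sampling.** On the subspace $W=\{w\in(\mathbb R^3)^n:\sum_iM_iw_i=0\}$, draw $w$ with density proportional to
$$
\exp\Big(-\tfrac12\sum_iw_i^\top M_iw_i\Big)\,\mathbf 1\{|w|\le\sigma^{-1/4}\}.
$$

**Noisy copies.** Set $Y_i=b\exp(\sigma[w_i])$. The constraint on $w$ makes $b$ exactly recoverable.

**Scalar latents.** Quantize each copy, and use the fine position of $b$ in place of the randomness. Appendix A.3 gives the details.

**Theorem 4.1 (Matching Codes).** Let $\alpha=\max_i\|M_i^\circ\|$. For the walk (1) with $\sigma\le\sigma_0(\lambda)$, there is a deterministic Borel code with $n$ real latents such that
$$
\max_i\|F_i-M_i\|\le C_\lambda\sigma,\qquad \mathcal E\le C_\lambda(\sigma^4+\sigma^2\alpha^2).
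$$

### 4.2 Relationship between encoder and lower bounds

**Corollary 4.2 (Sharp Rates).** For the walk (1) and codes with three latents, as $\sigma\to0$,
$$
\inf\{\mathcal E:\ \max_i\mathsf S_i\ge1\}=\Theta(\sigma^4),\qquad
\inf\{\mathcal E:\ \rho\ge0.9\}=\Theta(\sigma^2).
$$
Both orders are attained by deterministic codes with real latents. The first is attained with $F_1,F_2,F_3\to I/3$.

Every fixed three-coordinate encoding that is a $C^1$ chart on an open set of full measure has $\rho\to1$. All such charts, including Euler angles, therefore pay at least $c\sigma^2$ for small $\sigma$. A penalty on conditional dependence ranks them behind a code whose latents prefer no axis at all.

## 5 Conclusion

For invariant pose dynamics satisfying H1–H3, conditional independence recovers a canonical product decomposition of the pose space, and nothing finer. Orientation is indivisible in this decomposition. For the Fisher walk, sharing it among three latents costs order $\sigma^4$, and separating its axes costs order $\sigma^2$. An extension of CoVoGAN's guarantee to such motion must treat orientation as one block.

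**Limitations and future work.** The rates are proved only for the walk (1). The deterministic matching encoders are discontinuous, and we make no claim that training finds them. Poses confined to part of SO(3), and the sharp constants, are not covered.

## Appendix A. Identifiability theory

### A.1 Proof of the classification

**Lemma A1.** Let $X$ be an orbit, with more than one point, of a continuous orthogonal representation of $G$ on a separable Hilbert space. There are mutually orthogonal projections $E_1,\dots,E_k$, commuting with $G$, with the following properties.

1. The map $x\mapsto(E_jx)_j$ is a homeomorphism of $X$ onto $\prod_jE_jX$, and no factor is a point.
2. If $U_1,\dots,U_n$ are independent and their sum $U$ has support $X$, there is a partition $(J_i)$ for which each $U_i-\sum_{j\in J_i}E_jU$ is almost surely constant.

*Proof.* All points of $X$ have the same norm. Expanding squared norms gives
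$$
x,\ x+u,\ x+v,\ x+u+v\in X\ \Longrightarrow\ \langle u,v\rangle=0. \tag{$*$}
$$
Fix $x_0\in X$, put $A=X-x_0$, and let $V$ be the closed span of $A$. Call an orthogonal projection $\Pi$ of $V$ *splitting* if $x'+\Pi(x-x')\in X$ for all $x,x'\in X$. Equivalently, $\Pi A+(I-\Pi)A\subset A$.

Let $\Pi$ and $\Pi'$ be splitting, and take $u\in\Pi A$ and $v\in(I-\Pi)A$. The points $0,u,v,u+v$ lie in $A$, and so do their images under $\Pi'$. By $(*)$, $\langle u,\Pi'v\rangle=0$. Hence $\Pi\Pi'(I-\Pi)=0$, so $\Pi$ and $\Pi'$ commute. The definition shows that $I-\Pi$ and $\Pi\Pi'$ are splitting. The splitting projections thus form a Boolean algebra.

If $\Pi_1,\dots,\Pi_N$ are nonzero, orthogonal and splitting, then $A\supset\sum_j\Pi_jA$. Each summand is path-connected and has more than one point, so it contains an arc. The manifold $X$ therefore contains an $N$-cube, and $N\le\dim X$. So the algebra is finite.

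Let $E_1,\dots,E_k$ be its atoms, extended by zero on $V^\perp$. They satisfy property 1. Conjugation by $G$ permutes them, with closed stabilizers of finite index. Since $G$ is connected, it fixes each atom.

For property 2, let $X_i$ be the support of $U_i$, and let $V_i$ be the closed span of $X_i-X_i$. Then $X$ is the closure of $\sum_iX_i$. By $(*)$ the $V_i$ are orthogonal, and their sum is $V$. The projection onto $V_i$ is splitting, because it exchanges the $i$-th summands of two points. It is therefore a sum of atoms, and it maps $U$ to $U_i$ plus a constant. ∎

**Proof of Theorem 3.1.** Define $\Phi(b)\in L^2(m)$ as $\log p(b|\cdot)$ minus its mean. By H2, this mean does not depend on $b$, and $\Phi$ is equivariant. By H1 and H3, $\Phi$ is a homeomorphism onto an orbit $X$. Apply Lemma A1, and put $b_j=E_j\Phi(b)$ and $\mathcal M_j=E_jX$.

The product of the invariant measures on the $\mathcal M_j$ is $G$-invariant, so it equals $m$. Fix a pose $o$, and let $b^{(j)}$ be $o$ with its $j$-th coordinate replaced by $b_j$. Then
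$$
\Phi(b)-\Phi(o)=\sum_j\big(\Phi(b^{(j)})-\Phi(o)\big).
$$
Both sides are continuous functions of $a$, so $p(\cdot|a)$ factorizes for every $a$. This proves property 1.

Now let $\mathcal E=0$. Then $P_a$ is a product for almost every $a$. Fix one such point $a_0$, and set
$$
r_i(Y_i,a)=\mathbb E_{a_0}\big[p(b|a)/p(b|a_0)\ \big|\ Y_i\big].
$$
This is the likelihood ratio of the $i$-th marginal, and it is bounded away from $0$ and $\infty$. Since $b=\gamma(Y)$, we have $p(b|a)/p(b|a_0)=\prod_ir_i(Y_i,a)$ almost surely, for almost every $a$.

Take logarithms and center in $a$. By Fubini's theorem, $\Phi(b)=\sum_iU_i$ with $U_i$ a function of $Y_i$. Under $P_{a_0}$ these vectors are independent, and their sum has support $X$. Lemma A1 shows that $Y_i$ determines $b_{J_i}$.

The remaining coordinates of $b$ are functions of the other latents, so they are independent of $Y_i$ under $P_{a_0}$. Hence the law of $Y_i$ given $b$, which does not involve $a_0$, depends only on $b_{J_i}$. ∎

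**Proof of Corollary 3.2.** A latent with $J_i=\emptyset$ is independent of $b$. Dimensions add, so $k\le\dim\mathcal M$, with equality only if every factor is a circle. Proper closed subgroups of SO(3) have dimension at most one. For this group every factor therefore has dimension at least two, while $\dim\mathcal M\le3$. So $k=1$. ∎

**Proof of Proposition 3.3.** As above, each log-likelihood ratio is a sum of functions of single latents, and hence so is $R$. Apply Lemma A1 to $X=\mathrm{SO}(3)\subset\mathbb R^{3\times3}$. The same dimension count gives $k=1$. ∎

### A.2 Proof of the lower bounds

Here constants are absolute and $\sigma$ is small. Give $\mathbb R^{3\times3}$ the inner product in (1). Then SO(3) has constant curvature $1/4$, and the eigenvalues of $-\Delta$ are $\ell(\ell+1)$ for integers $\ell\ge0$. We identify $x\in\mathbb R^3$ with the tangent vector $a[x]$.

Let $T_a$ and $T_a^\perp$ be the tangential and normal projections at $a$, and put
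$$
K_a=\sigma^{-1}T_a+T_a^\perp .
$$
The map $a\mapsto T_a$ is Lipschitz, and $|T_a^\perp(b-a)|\le C|b-a|^2$. Given $a$, the variable $|b-a|/\sigma$ has Gaussian tails, uniformly in $\sigma$.

Differentiating (1) along geodesics gives $\xi=\sigma\nabla_a\log p$ and
$$
\sigma\nabla_a\xi=-I+\tfrac12(1-\cos\theta)(I+\omega\omega^\top).
$$
The score and information identities then yield
$$
\mathbb E_a\xi=0,\qquad (1-C\sigma^2)I\preceq\mathbb E_a[\xi\xi^\top]\preceq I. \tag{4}
$$

Fix a small $r_0>0$. Call $s$ *admissible* if $s=b+b'$ for rotations with $|b-b'|\le r_0$. Let $f_s(a)\propto\exp(\langle a,s\rangle/2\sigma^2)$ have unit norm in $L^2(m)$, and put $\tilde f_s(a)=K_a(s-2a)f_s(a)$.

**Lemma A2 (Two Bumps).** For admissible $s,s'$ and all $\beta,\beta'\ge0$,
$$
\|\beta\tilde f_s-\beta'\tilde f_{s'}\|\le C\,\|\beta f_s-\beta'f_{s'}\|.
$$

*Proof.* Let $o$ be a rotation nearest to $s/2$. Then $s/2-o$ is normal at $o$ and has length at most $r_0/2$. For small $r_0$, this gives
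$$
\tfrac12|a-o|^2\le\langle o-a,s\rangle\le\tfrac32|a-o|^2 .
$$
With $d=|a-o|/\sigma$, it follows that
$$
c\sigma^{-3}e^{-3d^2/2}\le f_s^2\le C\sigma^{-3}e^{-d^2/2},\qquad |K_a(s-2a)|\le C(1+d).
$$
In particular $\|\tilde f_s\|\le C$.

Put $D=s'-s$, $\nu=|T_oD|/\sigma+|D|$ and $Z(a)=\langle a-o,D\rangle/2\sigma^2$. Then $f_{s'}=f_se^{Z-z}$ for a constant $z$, and
$$
|Z|\le C\nu(1+d)^2,\qquad |K_aD|\le C\nu(1+d).
$$
If $\nu$ is below a small constant, the Gaussian bound gives $|z|\le C\nu$. It also bounds by $C\nu$ the norm of
$$
\tilde f_{s'}-\tilde f_s=(K_aD)f_{s'}+(e^{Z-z}-1)\tilde f_s .
$$
In all cases, therefore, $\|\tilde f_s-\tilde f_{s'}\|\le C\min(1,\nu)$.

For $a=o\exp(\sigma[x])$ with $|x|\le1$,
$$
2Z=\sigma^{-1}\langle o[x],D\rangle+\tfrac12\langle o[x]^2,D\rangle+O(\sigma\nu).
$$
The matrices $[x]$ span the skew matrices, and the matrices $[x]^2=xx^\top-|x|^2I$ span the symmetric ones. So on this ball $Z$ has standard deviation at least $c\nu$, while $|Z|\le C\nu$. Whatever $z$ is, $|Z-z|\ge c'\nu$ on a fixed fraction of the ball. Since $|e^y-1|\ge\frac12\min(1,|y|)$, we obtain $\|f_s-f_{s'}\|\ge c\min(1,\nu)$.

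By symmetry assume $\beta\ge\beta'$. The left side of the lemma is then at most $C(\beta-\beta')+C\beta'\|f_s-f_{s'}\|$. The claim follows from
$$
\|\beta f_s-\beta'f_{s'}\|^2=(\beta-\beta')^2+\beta\beta'\|f_s-f_{s'}\|^2. \qquad∎
$$

Merging latents cannot increase $\mathcal E$. We may therefore let $Y_1$ be the chosen latent and $Y_2$ all the others, and assume $\mathcal E<\infty$. Write $F=F_1$ and $t=t_1$.

Let $\mu$ be the unconditional law of $Y$, so that $dP_a=p(\gamma(y)|a)\,d\mu$. Finiteness of $\mathcal E$ gives $\mu\ll\mu_1\otimes\mu_2$. In $L^2(\mu_1\otimes\mu_2)$, let $\psi$ and $\phi=\phi_1\otimes\phi_2$ be the square roots of the densities of $P_a$ and of $Q_a=P_{a,1}\otimes P_{a,2}$. The Hellinger distance $h(a)=\|\psi-\phi\|$ satisfies $\int h^2dm\le\mathcal E$.

For a function $q$ of $Y$, let $\mathcal I(q)$ be the norm of the projection of $q\psi$ onto $\phi_1^\perp\otimes\phi_2^\perp$. This measures the non-additive part of $q$.

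**Lemma A3 (Near-Additivity).** Let $\chi=K_a(b-a)$ and $\eta(a)=h(a)+\mathcal I(\chi)$. Then
$$
\int\eta^2\,dm\le C\mathcal E+Ce^{-c/\sigma^2}.
$$

*Proof.* On two copies $(y,y')$, let $\tau$ exchange $y_2$ and $y_2'$. This unitary operator fixes $\phi\otimes\phi$, so $\|(1-\tau)(\psi\otimes\psi)\|\le4h$. Put
$$
\Xi_a=(1-\tau)(\chi\psi\otimes\psi+\psi\otimes\chi\psi).
$$
Fix $(y,y')$ and let $s=\gamma(y)+\gamma(y')$. As a function of $a$, $\psi\otimes\psi$ is a nonnegative multiple of $f_s$. The function $\chi\psi\otimes\psi+\psi\otimes\chi\psi$ is the same multiple of $\tilde f_s$.

Multiply both functions by $\mathbf 1\{|\gamma(y)-\gamma(y')|\le r_0\}$ before applying $1-\tau$. This changes them by $O(e^{-c/\sigma^2})$ in norm. Lemma A2 now applies at every $(y,y')$, and integration gives
$$
\int\|\Xi_a\|^2dm\le C\mathcal E+Ce^{-c/\sigma^2}.
$$

In $\Xi_a$, replace the factors $\psi$ that carry no $\chi$ by $\phi$. This costs at most $4h\|\chi\psi\|\le Ch$. Pair the result with $e\otimes\phi$, where $e\in\phi_1^\perp\otimes\phi_2^\perp$. The first term gives $\langle\chi\psi,e\rangle$. Each of the other three contains a factor $\phi_1(y_1)$ or $\phi_2(y_2)$ and gives zero. Hence $\mathcal I(\chi)\le\|\Xi_a\|+Ch$. ∎

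**Lemma A4 (Curl Inequality).** For a smooth symmetric 2-tensor $F$ on SO(3) with trace $t$, put $(\operatorname{curl}F)_{kij}=\nabla_kF_{ij}-\nabla_iF_{kj}$. Then
$$
\|F^\circ\|\le\tfrac4{\sqrt{15}}\operatorname{sd}(t)+C\|\operatorname{curl}F\| .
$$

*Proof.* Since $3/4$ is not an eigenvalue of $-\Delta$, we can solve $\Delta\varphi+\frac34\varphi=t$. The tensor $B=\nabla^2\varphi+\frac14\varphi I$ has trace $t$, and it has zero curl by the Ricci identity. Bochner's formula, applied to the eigencomponents $t_\Lambda$ of $t$, gives
$$
\|B^\circ\|^2=\sum_{\Lambda\ge2}\frac{2\Lambda}{3(\Lambda-3/4)}\,\|t_\Lambda\|^2\le\frac{16}{15}\operatorname{Var}(t).
$$
The tensor $S=F-B$ is traceless and has the same curl as $F$. Integration by parts, with the Ricci identity $\sum_k[\nabla_k,\nabla_i]S_{kj}=\frac34S_{ij}$, gives
$$
\|\nabla S\|^2+\tfrac34\|S\|^2=\tfrac12\|\operatorname{curl}S\|^2+\|\operatorname{div}S\|^2 .
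$$
As $S$ is traceless, its divergence is a contraction of its curl. Thus $\|S\|\le C\|\operatorname{curl}F\|$, and $F^\circ=B^\circ+S$ finishes the proof. ∎

**Proof of Theorem 3.4.**

*Step 1: transfer of moments.* Fix $a$ and put $u=\mathbb E_a[\xi|Y_1]$, which has mean zero. Define
$$
\tilde u=\phi_1^{-1}\int\xi\psi\phi_2\,d\mu_2,\qquad
\tilde v=\phi_2^{-1}\int\xi\psi\phi_1\,d\mu_1-\langle\xi\psi,\phi\rangle .
$$
These are functions of $Y_1$ and $Y_2$ respectively, and $\mathbb E\tilde v=0$. Cauchy–Schwarz gives $|\tilde u|^2\le\mathbb E[|\xi|^2\mid Y_1]$, and likewise for the first term of $\tilde v$. So every fixed moment of $u$, $\tilde u$ and $\tilde v$ is bounded.

The difference $\xi\psi-(\tilde u+\tilde v)\phi$ is the projection of $\xi\psi$ onto $\phi_1^\perp\otimes\phi_2^\perp$. Since $\xi$ is the tangential part of $\chi$, this difference has norm at most $\eta$.

Let $f$ be a fixed polynomial in $(u,\tilde u,\tilde v)$, and let $q$ be a monomial of degree at most two. Then
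$$
\mathbb E_{P_a}[f\,q(\xi)]=\mathbb E_{Q_a}[f\,q(\tilde u+\tilde v)]+O(\eta). \tag{5}
$$
To see this, write the left side as $\langle fq_1(\xi)\psi,\,q_2(\xi)\psi\rangle$ with $q_1,q_2$ of degree at most one. Replace $q_2(\xi)\psi$ by $q_2(\tilde u+\tilde v)\phi$, and then do the same for $q_1$. By Cauchy–Schwarz and the moment bounds, each replacement costs $O(\eta)$.

Let $\Gamma=\mathbb E[\tilde v\tilde v^\top]$. We have $F=\mathbb E[u\xi^\top]$ and $\mathbb E[u\tilde u^\top]=\mathbb E[\xi\tilde u^\top]$. Equations (4) and (5) therefore give
$$
F=\mathbb E[u\tilde u^\top]+O(\eta)=\mathbb E[\tilde u\tilde u^\top]+O(\eta),\qquad
\operatorname{tr}\Gamma=3-t+O(\eta+\sigma^2). \tag{6}
$$

*Step 2: the normal part.* By Rodrigues' formula, the normal part of $\chi$ is $aN$, where $N=(1-\cos\theta)(\omega\omega^\top-I)$. Moreover,
$$
\sigma^2\xi\xi^\top=2N-(\operatorname{tr}N)I-(1-\cos\theta)^2\omega\omega^\top .
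$$
The last term is $O(\sigma^4)$ in $L^2$. Hence $\mathcal I(\xi_k\xi_j)\le C(\eta/\sigma^2+\sigma^2)$.

The functions $u_k\tilde v_j\phi$ lie in $\phi_1^\perp\otimes\phi_2^\perp$, and their squared norms sum to $\kappa=t\operatorname{tr}\Gamma$. Replacing $\phi$ by $\psi$ and using (5) and (6),
$$
\sum_{k,j}\langle\xi_k\xi_j\psi,\ u_k\tilde v_j\phi\rangle=\kappa+\operatorname{tr}(F\Gamma)+O(\eta).
$$
Since $\operatorname{tr}(F\Gamma)\ge0$, we get $\kappa\le C\sqrt\kappa\,(\eta/\sigma^2+\sigma^2)+C\eta$. Combine this with $\eta\le\eta^2/\sigma^4+\sigma^4$ and (6) to obtain
$$
t(3-t)\le C(\eta^2/\sigma^4+\sigma^2).
$$
Integrating over $a$ and applying Lemma A3 proves (2).

*Step 3: the tangential part.* The tensor $F$ is smooth, because $p$ is smooth and bounded below. Differentiating the conditional expectation gives
$$
\sigma\nabla_ku_i=\mathbb E[\sigma\nabla_k\xi_i+\xi_k\xi_i\mid Y_1]-u_ku_i .
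$$
Since $\mathbb Eu=0$ and $\sigma\nabla\xi=-I+O(\sigma^2)$ in $L^2$,
$$
\sigma\nabla_kF_{ij}=\mathbb E[u_j\xi_k\xi_i]+\mathbb E[u_i\xi_k\xi_j]-\mathbb E[u_iu_ju_k]+O(\sigma^2).
$$
The first and third terms are symmetric in $k$ and $i$. For the second, two uses of (5) give
$$
\mathbb E[u_i\xi_k\xi_j]=\mathbb E[u_i\tilde u_k\tilde u_j]+O(\eta)
=\mathbb E[\xi_i\tilde u_k\tilde u_j]+O(\eta)
=\mathbb E[\tilde u_i\tilde u_k\tilde u_j]+O(\eta).
$$
The final expectation is symmetric, so $\sigma|\operatorname{curl}F|\le C(\eta+\sigma^2)$. Lemmas A3 and A4 now prove (3). ∎

### A.3 Proof of the sharp rates

**Proof of Theorem 4.1.** Constants may depend on $\lambda$. Note that $n\le1/\lambda$.

*Step 1: exact decoding.* The map $(x,w)\mapsto y=(x+w_i)_i$ is an isomorphism from $\mathbb R^3\times W$ to $\mathbb R^{3n}$. It satisfies
$$
x=\sum_iM_iy_i,\qquad \sum_iy_i^\top M_iy_i=|x|^2+\sum_iw_i^\top M_iw_i. \tag{7}
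$$
It is also the derivative at zero of $(x,w)\mapsto(e^{[x]}e^{[w_i]})_i$, which is therefore a diffeomorphism on a fixed neighbourhood of zero.

Two poses that produce the same $Y$ are within $O(\sigma^{3/4})$ of each other. By left invariance and the local injectivity just shown, they coincide. So $Y$ is a code, and its decoder is continuous on the compact set of possible outputs.

*Step 2: residual dependence.* By left invariance take $a=I$, and write $P=P_I$. Use exponential coordinates $b=e^{\sigma[x]}$ and $Y_i=e^{\sigma[x_i]}$. Let $Q$ be the product law whose Haar density is proportional to $\exp(-\frac12\sum_ix_i^\top M_ix_i)$. Then $\mathcal E\le\mathrm{KL}(P\|Q)$.

Let $\Omega$ be the set of outputs with $|x|,|w|\le\sigma^{-1/4}$. Its complement has probability $O(e^{-c/\sqrt\sigma})$ under both laws. The Haar density of $P$ is at most $C\sigma^{-3n}$, and that of $Q$ is at least $e^{-C/\sigma^2}$. So the complement contributes $o(\sigma^4)$ to an upper bound on the divergence.

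On $\Omega$, the Baker–Campbell–Hausdorff formula gives
$$
x_i=y_i+\tfrac\sigma2\,x\times y_i+O(\sigma^2|y|^3),
$$
and the remainder has derivative $O(\sigma^2|y|^2)$. The first-order term has divergence $\frac\sigma2\sum_i\operatorname{tr}([x]-[y_i]M_i)=0$. The Jacobian of $y\mapsto(x_i)_i$ is therefore $1+O(\sigma^2|y|^2)$. The Haar density factors are constant up to the same relative error.

Using (7) and $y_i\cdot(x\times y_i)=0$, we find on $\Omega$ that
$$
L:=\log\frac{dP}{dQ}=z+\frac\sigma2\sum_iy_i^\top M_i^\circ(x\times y_i)+O\big(\sigma^2(1+|y|)^4\big)
$$
for a constant $z$. Put $\delta=\sigma\alpha+\sigma^2$. Then $|L-z|\le C\delta(1+|y|)^4\le C'$ on $\Omega$. The identity $\mathbb E_P[e^{-L};\Omega]=Q(\Omega)$ gives $z=O(\delta)$. Since $L\le1-e^{-L}+CL^2$ for bounded $L$,
$$
\mathbb E_P[L;\Omega]\le P(\Omega)-Q(\Omega)+C\delta^2 .
$$
Hence $\mathcal E\le C\delta^2$.

*Step 3: removing the randomness.* Fix $\sigma$. Partition SO(3) into finitely many numbered cells of diameter at most $\varepsilon$. In this step, $o(1)$ refers to $\varepsilon\to0$.

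Let $\mathsf K_i$ be the number of the cell containing $Y_i$. By data processing, the conditional total correlation of $\mathsf K$ is at most $\mathcal E$. Divide each cell $\mathcal C$ into Borel pieces of measures $\Pr(b\in\mathcal C,\ \mathsf K=k)$, and set $\mathsf K'(b)=k$ on the corresponding piece.

The density $p(b|a)$ varies by a factor $1+o(1)$ within a cell. Given $a$, the laws of $(\operatorname{cell}(b),\mathsf K)$ and $(\operatorname{cell}(b),\mathsf K')$ therefore agree up to such a factor, uniformly in $a$. Since $\mathbb E_P|\log(dP/dQ)|\le\mathrm{KL}(P\|Q)+2$ for any two laws, $\mathsf K'$ has conditional total correlation at most $\mathcal E+o(1)$.

On each set $\{\mathsf K'=k\}$ of positive measure, choose an isomorphism $\mathsf U$ of normalized measure spaces onto $[0,1)^n$. Put $Y_i'=\mathsf K_i'+\mathsf U_i$. This is a deterministic code with real latents.

By uniform continuity of the decoder, these sets have diameter $o(1)$. So $\mathsf U$ has density $1+o(1)$ given $(a,\mathsf K')$, and the chain rule gives $\mathcal E(Y')\le\mathcal E+o(1)$.

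*Step 4: the matrices $F_i$.* Put $\zeta_j=\xi(a,Y_j)$. Taylor expansion gives $\zeta_j=y_j+O(\sigma|y|^2)$ and $\xi=x+O(\sigma|y|^2)$. By (7),
$$
\Big\|\xi-\sum_jM_j\zeta_j\Big\|_{L^2}=O(\sigma),\qquad
\mathbb E[\xi\zeta_j^\top]=I+O(\sigma),\qquad \mathbb E|\zeta_j|^4\le C.
$$
For small $\varepsilon$, these estimates also hold for $\zeta_j'=\xi(a,c_j)$, where $c_j$ is a fixed point of the cell numbered $\mathsf K_j'$.

Let $u=\mathbb E_a[\xi|Y_i']$. Then $F_i=\sum_j\mathbb E[u\zeta_j'^\top]M_j+O(\sigma)$. For $j=i$, the expectation equals $\mathbb E[\xi\zeta_i'^\top]=I+O(\sigma)$. For $j\ne i$, it would vanish under the product of the marginals. By the fourth-moment bounds it is $O(h(a))$, where $h(a)$ is the Hellinger distance to that product. Finally, $\int h^2dm\le\mathcal E(Y')=O(\sigma^2)$. ∎

**Proof of Corollary 4.2.** For the upper bounds, apply Theorem 4.1 with $M_i=I/3$, and with $M_i=\frac1{40}I+\frac{37}{40}e_ie_i^\top$. These give $\mathsf S_i\to2$ and $\rho\to0.95$ respectively. The first lower bound is (2).

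For the second, let $\rho\ge0.9$. We may assume $\mathcal E\le\sigma^2$. Put $u^{(i)}=\mathbb E_a[\xi|Y_i]$. Expanding $\mathbb E|\xi-\sum_iu^{(i)}|^2\ge0$, and bounding the cross terms as in Step 4, gives $\sum_i\int t_i\,dm\le3+O(\sigma)$.

Let $l_i=\lambda_{\max}(F_i)\le\min(1,t_i)$. At every pose,
$$
(t_i-1)^2\le2(t_i-1)+3(1-l_i),\qquad
\sqrt{\operatorname{tr}\big((F_i^\circ)^2\big)}\ge\sqrt{3/2}\,(l_i-t_i/3).
$$
Averaging over poses and over $i$,
$$
\frac13\sum_i\mathsf A_i\ \ge\ \sqrt{\tfrac32}\,\big(0.9-\tfrac13\big)-\frac4{\sqrt{15}}\sqrt{0.3}-O(\sigma)\ >\ 0.12
$$
for small $\sigma$. Now apply (3). ∎

For a fixed chart $y$, at almost every $a$, the difference $\sigma^{-1}(y_i(b)-y_i(a))-\nabla y_i(a)\cdot\xi$ tends to zero in probability. Truncating this predictor shows that $\lambda_{\max}(F_i(a))\to1$. Dominated convergence gives $\rho\to1$, as claimed in Section 4.2.

### A.4 Discussion of assumptions and examples

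**Separation.** If H3 fails, $\Phi$ is a map of homogeneous spaces with nontrivial fibres. The backward transition operator then annihilates every bounded function with mean zero on each fibre. With invertible frames, this contradicts assumption B2 of Shen et al.

**Groups that split.** Take $\mathcal M=G$. An equivariant decomposition $G\cong G/H_1\times G/H_2$ is the same as a factorization $G=H_1H_2$ by closed subgroups with trivial intersection. If both subgroups are proper, a product of invariant heat kernels on the quotients satisfies H1–H3 with $k\ge2$.

Hence some random walk on $G$ satisfying H1–H3 splits exactly when $G$ has such a factorization. For instance, $\mathrm{SO}(4)=\mathrm{SU}(2)\cdot\mathrm{SO}(3)$ qualifies, although it is not a direct product. Factorizations of compact groups are studied by Onishchik (1994).

**Additional factors.** Proposition 3.3 applies to the walk (1) paired with any independent chain that has positive transition densities, such as one for position or blinking. The reason is that differences of rotation matrices span $\mathbb R^{3\times3}$.

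## Appendix B. Related works

### B.1 Nonlinear independent component analysis

Additivity of log-likelihood ratios, our first step, comes from nonlinear ICA (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Temporal results, including Yao et al. (2022), Shen et al. (2025) and the continuous-time theory of Wang et al. (2026), assume a factorized model and prove uniqueness among smooth alternatives under variability conditions. Uniqueness can otherwise fail through independence-preserving maps (Sasada and Uozumi, 2022; Gyotoku, 2026). For invariant dynamics, Theorem 3.1 settles both existence and uniqueness over all measurable codes.

### B.2 Geometry of disentanglement

Higgins et al. (2018) define disentanglement through a direct product of groups, and observe that three-dimensional rotations do not split by axis. In Theorem 3.1 equivariance is a conclusion, and the resulting factorizations are more general than direct products. Pfau et al. (2020) recover metric product structure from holonomy, using a Laplacian on symmetric tensors.

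Lemma A1 is an elementary analogue of de Rham decomposition (compare Foertsch and Lytchak, 2008). Lemma A4 combines classical identities for Codazzi tensors (Besse, 1987) in the manner of De Lellis and Topping (2012). The new step is to control that curl by conditional mutual information, for arbitrary encoders.

### B.3 Data thinning

A code with $\mathcal E=0$ is a thinning of the family $p(\cdot|a)$ in the sense of Dharamshi et al. (2025), who show that certain families cannot be thinned. Our construction carries Gaussian thinning (Neufeld et al., 2024) over to a group. The projection defining $\mathcal I$ is a Hoeffding decomposition, and the normal-part argument is related to statistical curvature (Efron, 1975). We know of no earlier sharp rate for approximately thinning, or approximately disentangling, a rotation.
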